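# Same/Different Feedback Has a Computational Price for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In similarity prediction, a learner sees two instances and must say whether they belong to the same class. With unlimited computation, this costs only a constant factor more mistakes than binary classification, but the known reduction takes exponential time. For linear classifiers, the known polynomial-time alternative squares the mistake bound. We ask whether efficient learners must pay such a price, and show under average-case hardness assumptions that they must. The square is optimal for bounds in terms of the dimension and of the $\ell_1$ margin. For Euclidean margin $\gamma$ it is not: we give an unconditional, kernelizable algorithm that improves $\gamma^{-4}$ to $\tilde O(\gamma^{-3})$. More generally, it makes $\tilde O(R/\gamma^2)$ mistakes when the margins within a pair differ by a factor of at most $R$. A low-degree lower bound matches this for every $R\le\gamma^{-2/5}$, even when the two instances are independent.

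## 1 Introduction

Supervision often says whether two objects are alike without naming their classes. Must-link constraints, record linkage and identity verification are examples. A basic theoretical task is to compare this feedback with ordinary labels.

If computation is ignored, the comparison is well understood. Gentile et al. (2013) turned any online binary classifier with mistake bound $M$ into a similarity predictor with mistake bound $O(M)$. They pointed out that their construction takes time exponential in $M$, and designed efficient substitutes for data on graphs. For general linear classifiers, the available efficient method is *linearization*: the product $\langle w,x\rangle\langle w,x'\rangle$ is linear in $x\otimes x'$. This squares the guarantees of the three classical methods, namely the Perceptron, Winnow and cutting planes. To our knowledge, it has remained open whether an efficient learner can avoid this loss.

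In this work, we show that *a polynomial loss is unavoidable in all three settings*, under the assumptions stated in Section 2. For Winnow and cutting planes, the loss is the full square (Section 3.2). For the Perceptron it is smaller. We give an algorithm whose loss is the ratio between the two margins within a pair (Section 3.1), and match it by a lower bound over a polynomial range of this ratio. The same bounds hold for learning a classifier from independent pairs (Section 3.3). Section 4 contains the analysis behind the lower bounds.

**Remark 1 (Scope).** The upper bounds and the bound on low-degree polynomials are unconditional. The conclusions about all polynomial-time learners are conditional. If only the Euclidean margin is specified, we place the optimal exponent of $1/\gamma$ in $[12/5,3]$, where the previous range was $[2,4]$. We do not determine this exponent.

**Related work.** Three lines of research are relevant.

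*(A) Similarity and classification.* Bar-Hillel and Weinshall (2003) and Herbster et al. (2015) compared the combinatorial dimensions of the two problems. Zhang and Yan (2007) and Bao et al. (2022) recovered classifiers from pairwise labels, with consistency and excess risk guarantees. The closest work is Gentile et al. (2013). Their efficient predictors, based on Matrix Winnow (Warmuth, 2007) and the matrix Perceptron, compete with graph labelings. In the binary case, all scores then have the same magnitude. We allow the magnitudes to vary, as they do for a general linear classifier.

*(B) Multiplicative updates.* Our algorithm is a matrix exponentiated gradient method (Tsuda et al., 2005). It uses the second-order correction of Cesa-Bianchi et al. (2007), which Steinhardt and Liang (2014) extended to matrices. Our contribution here is to charge each correction to the margin of the same pair.

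*(C) Statistical–computational gaps.* Gaps in sample size are known for sparse PCA (Berthet and Rigollet, 2013) and for agnostic learning over sparse inputs (Daniely et al., 2013). Our $\ell_1$ reduction adapts the blockwise rotations that Brennan and Bresler (2020) used for sparse mixtures. Our dimension reduction creates labels by slightly displacing thin layers, an idea also found in Nasser and Tiegel (2022). Our Euclidean instance is a hidden-direction distribution (Diakonikolas et al., 2017). Its analysis follows the method of Mao and Wein (2021) for planted sparse vectors.

## 2 Problem setup

The notation $\tilde O$ hides factors polylogarithmic in the dimension $d$ and in $1/\gamma$.

**Similarity prediction.** A vector $w\in\mathbb R^d$ is unknown. In round $t$, the learner receives $(x_t,x_t')$, predicts a sign, and observes
$$y_t=\operatorname{sign}(a_tb_t),\qquad a_t=\langle w,x_t\rangle,\quad b_t=\langle w,x_t'\rangle .$$
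We consider three promises on the sequence.

- *Euclidean margin*, $\mathsf E(\gamma,R)$. The vectors $w,x_t,x_t'$ have Euclidean norm at most 1, $|a_t|,|b_t|\ge\gamma$, and $1/R\le|a_t/b_t|\le R$. We call $R$ the *spread*. The last condition is automatic when $R=1/\gamma$.
- *$\ell_1$ margin*, $\mathsf S(\gamma)$. We have $\|w\|_1\le1$, $\|x_t\|_\infty,\|x'_t\|_\infty\le1$, and $|a_t|,|b_t|\ge\gamma$.
- *Bounded dimension*, $\mathsf L(d)$. This is $\mathsf E(\gamma,1/\gamma)$ in $\mathbb R^d$ with $\gamma=1/(100d)$.

A learner has mistake bound $M$ if its expected number of mistakes is at most $M$ on every sequence satisfying the promise. It is *efficient* if round $t$ takes time polynomial in $t$, $d$, $1/\gamma$ and the input length. Our lower bounds place no restriction on its hypotheses. Their constructions have enough slack to round all coordinates to $O(\log d)$ bits, so we work with real numbers.

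**Hardness assumptions.** A test *solves* a sequence of testing problems if both of its error probabilities tend to zero. For a unit vector $u$ and a scalar $z$, write
$$\xi(z,u)=zu+(I-uu^\top)g,$$
where $g\sim N(0,I_d)$ is fresh at every use.

**Assumption 1 (Planted biclique).** Split the rows of a uniformly random matrix in $\{\pm1\}^{n\times d}$ into $\kappa$ known groups of equal size. Under the alternative, choose one random row from each group and a random set of $k$ columns, and set their intersection to $+1$. If $n$ and $d$ are polynomially related, $\kappa=o(\sqrt n)$ and $k=o(\sqrt d)$, then no polynomial-time test solves this problem.

This is the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020).

**Assumption 2 (Gaussian clustering).** Fix $\delta\in(0,1)$ and let $n=\lfloor d^{2-\delta}\rfloor$. The null consists of $n$ independent standard Gaussian vectors in $\mathbb R^d$. Under the alternative, $u$ is uniform on the sphere and the samples are $\xi(z_t,u)$. Here $z_t=\pm\sqrt{1-d^{-2}}+G_t/d$, with independent uniform signs and independent $G_t\sim N(0,1)$. No polynomial-time test solves this problem.

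The alternative is a mixture of two Gaussians with a common unknown covariance. Davis et al. (2021) conjectured the threshold $d^2$ for such mixtures. Lattice reduction beats it when the noise is exponentially small (Zadik et al., 2022; Diakonikolas and Kane, 2022). We assume it only for inverse-polynomial noise.

The last assumption concerns a *two-scale model* with parameter $r\ge1$. Put $c=\sqrt{3/7}$. Let $\nu_r$ be the law of $\lambda\zeta$, where $\zeta$ is uniform on $[-2c,-c]\cup[c,2c]$ and, independently,
$$\lambda=\begin{cases}\sqrt r&\text{with probability }1/(r+1),\\ 1/\sqrt r&\text{with probability }r/(r+1).\end{cases}$$
Under $P$, draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$, draw all $a_t,b_t$ independently from $\nu_r$, and output
$$(\xi_t,\xi_t',y_t)=\big(\xi(a_t,u),\ \xi(b_t,u),\ \operatorname{sign}(a_tb_t)\big),\qquad t=1,\dots,n. \tag{1}$$
Under $Q$, the vectors are standard Gaussian, the labels are uniform, and everything is independent. Define
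$$\mathrm{Adv}_D=\sup_f\frac{|\mathbb E_Pf-\mathbb E_Qf|}{\sqrt{\operatorname{Var}_Qf}}.$$
The supremum is over nonconstant $f$ that are polynomials of degree at most $D$ in the vectors. Their coefficients may depend arbitrarily on the labels.

**Assumption 3 (Low-degree hypothesis for (1)).** If $n$ is polynomial in $d$ and $\mathrm{Adv}_D\to0$ for some $D=d^{\Omega(1)}$, then no polynomial-time test solves $P$ versus $Q$.

**Remark 2 (On Assumption 3).** This is the low-degree hypothesis (Hopkins, 2018; Kunisky et al., 2019) for one model. General versions have counterexamples (Holmgren and Wein, 2021; Buhai et al., 2025), and we do not assume them. The continuous factor $\zeta$ removes the exact arithmetic structure that lattice algorithms exploit.

## 3 Predicting similarity in polynomial time

We state the algorithm first and the lower bounds second. Proofs are in Appendix A.

### 3.1 An algorithm that does not square the margin

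Set $\eta=1/(2R)$ and start from $A=0$. On the pair $(x,x')$, proceed as follows.

1. Compute $\langle x,e^Ax'\rangle$ to additive error 1, and predict the sign of the result.
2. If the label $y$ differs from the prediction, update
$$A\leftarrow A+\eta yZ-\eta^2Z^2,\qquad Z=\tfrac12\big(xx'^\top+x'x^\top\big). \tag{2}$$

**Theorem 1.** *Let $0<\gamma\le1\le R$, and let all instances have Euclidean norm at most 1. Suppose that some $W\succeq0$ with $\operatorname{tr}W\le1$ satisfies, for every $t$,*
$$y_t\langle x_t,Wx_t'\rangle\ \ge\ \max\Big\{\gamma^2,\ \frac{\langle x_t,Wx_t\rangle+\langle x_t',Wx_t'\rangle}{2R}\Big\}. \tag{3}$$
*Then the algorithm makes at most*
$$\frac{8R}{\gamma^2}\ln\frac{24R}{\gamma^2}$$
*mistakes. Condition (3) holds under $\mathsf E(\gamma,R)$. The algorithm is efficient and accesses instances only through inner products.*

Taking $R=1/\gamma$ gives $O(\gamma^{-3}\log(2/\gamma))$ mistakes under the margin condition alone, for any kernel. No learner can improve this exponent while competing with every matrix allowed by (3).

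**Proposition 1.** *Let $m$ be a positive integer, $\gamma=1/(\sqrt2\,m)$ and $R=1/\gamma$. Every learner, efficient or not, makes at least $m^3/2=\Omega(\gamma^{-3})$ expected mistakes on some sequence of unit vectors satisfying (3).*

### 3.2 Lower bounds for efficient learners

We return to labels generated by a single vector $w$.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$.*

*(a) Under Assumption 1, no efficient learner for $\mathsf S(\gamma)$ has mistake bound $\tilde O(\gamma^{-4+\varepsilon})$.*

*(b) Under Assumption 2, no efficient learner for $\mathsf L(d)$ has mistake bound $\tilde O(d^{2-\varepsilon})$.*

*(c) Let $R=R(\gamma)$ satisfy $1\le R\le\gamma^{-2/5}$. Under Assumption 3, no efficient learner for $\mathsf E(\gamma,R)$ has mistake bound $\tilde O\big((R/\gamma^2)^{1-\varepsilon}\big)$ as $\gamma\to0$.*

Thus any one of the three assumptions rules out an efficient version of the reduction of Gentile et al. (2013), already for linear classifiers and even with polylogarithmic overhead.

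### 3.3 Learning a classifier from independent pairs

The Euclidean gap does not depend on adversarial pairing. Call a distribution on the unit ball *$(\gamma,R)$-separated* by a unit vector $w$ if, on its support, the values $|\langle w,x\rangle|$ are at least $\gamma$ and lie within a factor $R$ of one another. The learner receives labeled pairs of independent instances. It outputs a classifier $h$, whose error is measured against the better of $\pm\operatorname{sign}\langle w,\cdot\rangle$.

**Corollary 1.** *For $(\gamma,R)$-separated distributions, $\tilde O(R/(\gamma^2\alpha))$ pairs suffice to reach error $\alpha$ with probability $0.9$ in polynomial time. Under the conditions of Theorem 2(c), no polynomial-time learner reaches error $1/4$ with probability $0.9$ from $\tilde O((R/\gamma^2)^{1-\varepsilon})$ pairs.*

### 3.4 Comparison with existing bounds

Table 1 compares the results. The classification bounds come from the Perceptron (Novikoff, 1962), Winnow-type updates (Littlestone, 1988) and cutting planes (Maass and Turán, 1994). Linearization runs the same algorithms on $x\otimes x'$, which has dimension $d^2$ and margin $\gamma^2$ with respect to $w\otimes w$.

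**Table 1.** Mistake bounds without logarithmic factors. Bold entries are new. Lower bounds are conditional and hold up to an arbitrarily small loss in the exponent.

| Promise | Classification, or similarity in exponential time | Linearization | Best efficient upper bound | Lower bound for efficient learners |
|---|---|---|---|---|
| $\mathsf S(\gamma)$ | $\gamma^{-2}$ | $\gamma^{-4}$ | $\gamma^{-4}$ | $\boldsymbol{\gamma^{-4}}$ |
| $\mathsf L(d)$ | $d$ | $d^2$ | $d^2$ | $\boldsymbol{d^2}$ |
| $\mathsf E(\gamma,R)$, $R\le\gamma^{-2/5}$ | $\gamma^{-2}$ | $\gamma^{-4}$ | $\boldsymbol{R\gamma^{-2}}$ | $\boldsymbol{R\gamma^{-2}}$ |
| $\mathsf E(\gamma,1/\gamma)$ | $\gamma^{-2}$ | $\gamma^{-4}$ | $\boldsymbol{\gamma^{-3}}$ | $\boldsymbol{\gamma^{-12/5}}$ |

## 4 Hardness and low-degree analysis

All three lower bounds use the standard observation that a learner gives a test.

**Lemma 1.** *Consider two laws on sequences of $n$ labeled pairs, where $n\to\infty$ and both $n$ and $1/\gamma$ are polynomial in $d$. Under the alternative, suppose that the promise holds with probability $1-o(1)$. Under the null, suppose that the rounds are independent and that every function of $(x_t,x_t')$ differs from $y_t$ with probability at least $2/5$. Then an efficient learner with mistake bound $o(n)$ yields a polynomial-time test that solves the problem.*

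Parts (a) and (b) of Theorem 2 follow by explicit reductions. For part (c), we must bound $\mathrm{Adv}_D$. Let $h_i$ be the orthonormal Hermite polynomials. For independent $a,b\sim\nu_r$ and $y=\operatorname{sign}(ab)$, define
$$c_k=\sum_{i+j=k}\Big(\big(\mathbb E[h_i(a)h_j(b)]\big)^2+\big(\mathbb E[y\,h_i(a)h_j(b)]\big)^2\Big).$$

**Lemma 2.** *For the model (1),*
$$1+\mathrm{Adv}_D^2\le\Big(\sum_{k=0}^Dc_k(D/d)^{k/2}\Big)^n.$$

Next we estimate the coefficients.

**Lemma 3.** *We have $c_0=1$, $c_2\le16/r^2$, and $c_k=0$ for odd $k$. With $\Lambda=\frac32\sqrt r$, we have $c_k\le64^k\Lambda^{2k-4}$ for $k\ge4$.*

Together, the two lemmas give an unconditional bound.

**Theorem 3.** *If $r^4\le d$ and $1\le D\le2^{-17}\sqrt d$, then*
$$1+\mathrm{Adv}_D^2\le\exp\Big(\frac{2^{28}\,nD^2}{r^2d}\Big).$$

**Discussion.** Most scores in (1) have size about $r^{-1/2}$. The rare large scores restore the variance to 1, so the covariance of the instances reveals nothing about $u$. A class label has correlation of order $r^{-1/2}$ with its score. The corresponding sample size is $rd$, which is of order $\gamma^{-2}$ after normalization.

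For independent instances, the correlation of a pair label with a product of scores is the square of the pointwise correlation. This is the factorization behind Theorem 1 of Bao et al. (2022). Here it leaves a correlation of order $1/r$, and the sample size becomes $r^2d$, which is of order $R/\gamma^2$.

Fourth moments begin to reveal $u$ at about $d^2/r^2$ samples. Requiring $r^2d\le d^2/r^2$ is what limits the lower bound to $R\le\gamma^{-2/5}$.

## 5 Conclusion

Under the stated assumptions, the equivalence between classification and similarity prediction fails for efficient learners of linear classifiers. Linearization has the optimal exponent for the dimension and for the $\ell_1$ margin. For the Euclidean margin, a second-order matrix update does better and is optimal for spreads up to $\gamma^{-2/5}$. Larger spreads remain open. By Proposition 1, an exponent below 3 would have to use more about a linear classifier than condition (3).

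## A Proofs of Theorems and Lemmas

### A.1 Proof of Theorem 1

Suppose that at least $M\ge1$ mistakes occur, and number the first $M$ mistake rounds $1,\dots,M$. Let $A_t$ be the matrix after the $t$-th update. Let $V$ be the span of the instances in these rounds, so $\dim V\le2M$. Every $A_t$ and $Z_t$ preserves $V$ and vanishes on $V^\perp$.

For any $v$, we have $\|Z_tv\|\le\frac12(|\langle x_t,v\rangle|+|\langle x_t',v\rangle|)$. Hence
$$\|Z_t\|\le1,\qquad Z_t^2\preceq\tfrac12\big(x_tx_t^\top+x_t'x_t'^\top\big). \tag{4}$$

We first bound $A_M$ from above. Since $e^{s-s^2}\le1+s$ for $|s|\le1/2$, and $\eta\le1/2$,
$$\exp(\eta y_tZ_t-\eta^2Z_t^2)\preceq I+\eta y_tZ_t.$$
The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Applying it on $V$ gives
$$\operatorname{tr}_Ve^{A_t}\le\operatorname{tr}_Ve^{A_{t-1}}+\eta y_t\langle x_t,e^{A_{t-1}}x_t'\rangle .$$
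The prediction was wrong and the numerical error was at most 1, so the last term is at most $\eta$. Thus $\operatorname{tr}_Ve^{A_M}\le2M+M/2\le3M$. Every eigenvalue of $A_M$ is therefore at most $\ln(3M)$, and
$$\operatorname{tr}(WA_M)\le\ln(3M). \tag{5}$$

For the other direction, put $\mu_t=y_t\langle x_t,Wx_t'\rangle$. By (3) and (4), $\operatorname{tr}(WZ_t^2)\le R\mu_t$. Therefore
$$\operatorname{tr}(WA_M)\ge\sum_{t=1}^M(\eta-\eta^2R)\mu_t\ge\frac{M\gamma^2}{4R}. \tag{6}$$
Let $K=4R/\gamma^2$. Equations (5) and (6) give
$$M\le K\ln(3M)=K\ln\frac M{2K}+K\ln(6K)\le\frac M2+K\ln(6K).$$
So $M\le2K\ln(6K)$, as claimed.

Under $\mathsf E(\gamma,R)$, take $W=ww^\top$. Then $\mu_t=|a_tb_t|\ge\gamma^2$ and $a_t^2+b_t^2\le2R|a_tb_t|$, which is (3).

Finally, after $m$ updates we have $\|A\|\le m$. For $j>2em$, the $j$-th Taylor term of $e^A$ has norm at most $(em/j)^j\le2^{-j}$. Hence $O(m+1)$ terms give the required accuracy. For $j\ge1$, the vector $A^jx'$ is a combination of the $2m$ stored instances, and its coefficients can be computed from inner products in polynomial time. ∎

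### A.2 Proof of Proposition 1

Present the $m^3$ pairs $(e_i,e_{m+j})$, for $i\le m$ and $j\le m^2$, with independent uniform labels $Y_{ij}$. Any learner makes $m^3/2$ mistakes in expectation. It remains to check (3) for every $Y$.

Let $W$ be the Gram matrix of the following $m+m^2$ vectors in $\mathbb R^m$:
$$v_i=\frac{e_i}{\sqrt{2m}},\qquad v_{m+j}=\frac{(Y_{1j},\dots,Y_{mj})}{\sqrt{2m^3}}.$$
Then $\operatorname{tr}W=\frac12+\frac12=1$ and $Y_{ij}\langle v_i,v_{m+j}\rangle=1/(2m^2)=\gamma^2$. Also,
$$\frac{\|v_i\|^2+\|v_{m+j}\|^2}{2R}\le\frac1{2mR}\le\gamma^2 .\qquad∎$$

### A.3 Proof of Lemma 1

Run the learner on the sequence. If it fails or exceeds its polynomial time bound, predict $+1$ from then on. Declare the alternative when there are at most $n/4$ mistakes.

Under the alternative, Markov's inequality shows that this happens with probability $1-o(1)$. Under the null, each prediction is wrong with probability at least $2/5$, conditionally on the earlier rounds and the learner's coins. By Azuma's inequality, the test then errs with probability $e^{-\Omega(n)}$. ∎

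### A.4 Proof of Lemma 2

For a multi-index $I$, let $H_I$ be the orthonormal multivariate Hermite polynomial. For fixed $z$ and $u$,
$$\mathbb E\exp\big(\langle s,\xi(z,u)\rangle-\tfrac12\|s\|^2\big)=\exp\big(z\langle s,u\rangle-\tfrac12\langle s,u\rangle^2\big).$$
Both sides are Hermite generating functions. Comparing coefficients of $s^I$ gives
$$\mathbb EH_I(\xi(z,u))=h_{|I|}(z)\sqrt{|I|!/I!}\;u^I. \tag{7}$$

The functions $\prod_tH_{I_t}(\xi_t)H_{J_t}(\xi_t')y_t^{\ell_t}$, with $\ell_t\in\{0,1\}$, form an orthonormal basis under $Q$. By Cauchy–Schwarz, $1+\mathrm{Adv}_D^2$ is the sum of their squared $P$-expectations over $\sum_t(|I_t|+|J_t|)\le D$.

Write each square using two independent copies $u,u'$ of the hidden vector. Given the hidden vector, the rounds are independent. Using (7) and
$$\sum_{|I|=i}\frac{i!}{I!}u^Iu'^I=\langle u,u'\rangle^i,$$
we obtain
$$1+\mathrm{Adv}_D^2=\sum_{k_1+\dots+k_n\le D}\Big(\prod_{t=1}^nc_{k_t}\Big)\,\mathbb E\langle u,u'\rangle^{k_1+\dots+k_n}.$$
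The overlap $\langle u,u'\rangle$ is an average of $d$ independent uniform signs. Its odd moments vanish, and its even moment of order $m\le D$ is at most $(m-1)!!\,d^{-m/2}\le(D/d)^{m/2}$. Substitute this bound and relax the constraint to $k_t\le D$ for each $t$. The sum then factors as claimed. ∎

### A.5 Proof of Lemma 3

We have $\mathbb E\zeta^2=\mathbb E\lambda^2=1$ and $\mathbb E\lambda=2\sqrt r/(r+1)$. Thus
$$\mathbb Ea^2=1,\qquad\mathbb E|a|\le2/\sqrt r,\qquad|a|\le\Lambda.$$
Since $\mathbb Ey=0$, we have $c_0=1$. Negating both $a$ and $b$ preserves their law and $y$, so $c_k=0$ for odd $k$.

In degree two, $\mathbb Eh_2(a)=\mathbb Eh_2(b)=0$. Symmetry gives $\mathbb E[ab]=\mathbb E[yh_2(a)]=\mathbb E[yh_2(b)]=0$. The only remaining term is
$$\mathbb E[yab]=(\mathbb E|a|)^2\le4/r,$$
so $c_2\le16/r^2$.

For higher degrees, use $\sqrt{i!}\,h_i(s)=\mathbb E(s+\sqrt{-1}\,G)^i$ with $G\sim N(0,1)$. For $i\ge1$, we have $\mathbb E(1+|G|)^i\le(2\sqrt i)^i$ and $i!\ge(i/e)^i$. It follows that
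$$|h_i(s)|\le4^i\max(1,|s|)^i.$$
Let $U=\max(1,|a|,|b|)$. Then $U\le\Lambda$ and $\mathbb EU^2\le3$, so $\mathbb EU^k\le3\Lambda^{k-2}$. There are $2(k+1)$ squares in $c_k$. For $k\ge4$, this gives
$$c_k\le18(k+1)16^k\Lambda^{2k-4}\le64^k\Lambda^{2k-4}.\qquad∎$$

### A.6 Proof of Theorem 3

Put $\beta=\sqrt{D/d}$. Since $\Lambda^4\le6r^2\le6\sqrt d$, the bound on $D$ implies $64\Lambda^2\beta\le1/2$. By Lemma 3,
$$\sum_{k=1}^Dc_k\beta^k\le\frac{16\beta^2}{r^2}+\frac{2(64\Lambda^2\beta)^4}{\Lambda^4}\le\frac{16D}{r^2d}+\frac{6\cdot2^{25}r^2D^2}{d^2}\le\frac{2^{28}D^2}{r^2d}.$$
The last step uses $r^4\le d$. Now apply Lemma 2 and $1+s\le e^s$. ∎

### A.7 Proof of Theorem 2

**Part (a).** Let $B\to\infty$ through powers of two, and set
$$\kappa=\lfloor B^{1-\varepsilon/4}\rfloor,\qquad n=\kappa B,\qquad k=B^2,\qquad d=B^5.$$
These parameters satisfy Assumption 1, and each group has $B$ rows. Transform the input matrix as follows.

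1. Multiply each entry by the absolute value of an independent standard Gaussian.
2. Multiply each group of rows on the left by $H/\sqrt B$, where $H$ is a $B\times B$ Hadamard matrix. Call the resulting rows $\xi_1,\dots,\xi_n$.
3. Draw independent uniform signs $y_t$. Let $x_t$ be $\xi_t/\ln d$ with the second half of its coordinates set to zero. Let $x_t'$ be $y_t\xi_t/\ln d$ with the first half set to zero.

Under the null, the entries are independent standard Gaussians after each of the first two steps. Hence the rounds are independent, and $y_t$ is independent of $(x_t,x_t')$.

Under the alternative, condition on the planted rows and the planted column set $S$. With probability $1-o(1)$, each half contains at least $k/3$ columns of $S$. Each group has exactly one planted row. So for every $t$ there is a sign $s_t$, an entry of $H$, such that
$$\mathbb E\xi_{tj}=s_t\sqrt{2/(\pi B)}\qquad\text{for all }j\in S.$$
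The other entries have mean zero.

A standard Gaussian and its centered absolute value are both 1-subgaussian. Hence so is each $\xi_{tj}-\mathbb E\xi_{tj}$, and these variables are independent across $j$. A union bound shows that, with probability $1-o(1)$, the following hold for every $t$:

- $\|\xi_t\|_\infty\le\ln d$;
- the sum of $\xi_{tj}$ over the planted columns in either half is within $\sqrt k\ln d$ of its mean.

Each such mean has sign $s_t$ and magnitude at least $k/(4\sqrt B)$, while $\sqrt k\ln d=o(k/\sqrt B)$. Take $w=\mathbf 1_S/k$. For large $B$,
$$s_t\langle w,x_t\rangle\ge\gamma,\qquad y_ts_t\langle w,x_t'\rangle\ge\gamma,\qquad\text{where }\gamma=\frac1{5\sqrt B\ln d}.$$
Thus the sequence satisfies $\mathsf S(\gamma)$. A mistake bound of $\tilde O(\gamma^{-4+\varepsilon})=\tilde O(B^{2-\varepsilon/2})$ is $o(n)$. By Lemma 1, it would contradict Assumption 1.

**Part (b).** Take the samples $\xi_t$ of Assumption 2 with $\delta=\varepsilon/2$. Put $\tau=1/(10\sqrt d)$, draw independent uniform signs $y_t$, and define
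$$\tilde\xi_t=(1-\tau y_t)\xi_t,\qquad x_t=\frac{(1,\tilde\xi_t)}{3\sqrt d},\qquad x_t'=\frac{(1,-\tilde\xi_t)}{3\sqrt d}.$$

Under the alternative, with probability $1-o(1)$, every $t$ satisfies $\|\xi_t\|\le2\sqrt d$ and $\big||z_t|-1\big|\le\tau/4$. The instances then lie in the unit ball. The quantity $s_t=|\langle u,\tilde\xi_t\rangle|$ is at most $1-\tau/2$ when $y_t=+1$, and at least $1+\tau/2$ when $y_t=-1$.

For $w=(1,u)/\sqrt2$, the two scores are $(1\pm s_t)/(3\sqrt{2d})$ in some order. Their product has sign $y_t$, and each has magnitude at least $\tau/(6\sqrt{2d})>1/(100d)$. Thus the sequence satisfies $\mathsf L(d+1)$.

Under the null, the rounds are independent, and $\tilde\xi_t$ given $y_t$ has law $N(0,(1-\tau y_t)^2I_d)$. Let $q=(1+\tau)^2/(1-\tau)^2$, so that $0<q-1\le5\tau$. The relative entropy of the wider law with respect to the narrower one is
$$\frac d2(q-1-\ln q)\le\frac d4(q-1)^2\le\frac1{16}.$$
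By Pinsker's inequality, their total variation distance is below $1/5$. Every predictor of $y_t$ therefore errs with probability at least $2/5$. Since $\tilde O(d^{2-\varepsilon})=o(n)$, Lemma 1 completes this part.

**Part (c).** Suppose first that $R<3$ along a sequence $\gamma\to0$. Let $m=\lfloor\gamma^{-2}\rfloor$, take $w$ uniform in $\{\pm m^{-1/2}\}^m$, and present $(e_1,e_i)$ for $2\le i\le m$. The spread is 1 and the labels are independent uniform signs. Every learner makes $(m-1)/2$ expected mistakes, which proves the claim in this case.

Otherwise $R\ge3$ for all small $\gamma$. Set
$$r=R/3,\qquad d=\Big\lfloor\frac1{16r\gamma^2}\Big\rfloor,\qquad N=r^2d,\qquad n=\lfloor N^{1-\varepsilon/2}\rfloor. \tag{8}$$
For small $\gamma$ we have $d\ge1/(32r\gamma^2)$. Hence $N=\Theta(R/\gamma^2)$, and $1/\gamma$ is polynomial in $d$. Since $r^5\le\gamma^{-2}/243$, we also have $r^4\le d$.

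Take $D=\lfloor d^{\varepsilon/8}\rfloor$. Then $nD^2/N\le d^{-\varepsilon/4}$, so Theorem 3 gives $\mathrm{Adv}_D\to0$. By Assumption 3, no polynomial-time test solves $P$ versus $Q$.

Now set $x_t=\xi_t/(2\sqrt d)$ and $x_t'=\xi_t'/(2\sqrt d)$. Under $P$, we have $\|\xi(a,u)\|^2\le a^2+\|g\|^2\le4d$, except with probability $e^{-\Omega(d)}$. With $w=u$, every margin is at least $c/(2\sqrt{rd})\ge\gamma$, and any two margins differ by a factor of at most $2r\le R$. So $\mathsf E(\gamma,R)$ holds with probability $1-o(1)$.

Under $Q$, the labels are independent uniform signs, independent of the instances. A mistake bound of $\tilde O(N^{1-\varepsilon})=o(n)$ would therefore give a test by Lemma 1, a contradiction. ∎

### A.8 Proof of Corollary 1

Write $f=\operatorname{sign}\langle w,\cdot\rangle$, and let $M$ be the bound in Theorem 1.

For the upper bound, run the algorithm until its current predictor $F$ is correct on $\lceil(20/\alpha)\ln(20(M+1))\rceil$ consecutive fresh pairs. The predictor changes only after mistakes, so at most $M+1$ predictors are tried. With probability at least $0.95$, the final one has pairwise error at most $\alpha/20$.

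Draw a fresh instance $x_0$ and output $h=F(\cdot,x_0)$. Averaged over $x_0$, its error against $f(x_0)f$ equals the pairwise error of $F$. By Markov's inequality, this error is at most $\alpha$ with probability at least $0.95$. The number of pairs used is $\tilde O(M/\alpha)$.

For the lower bound, we use the following identity (Bao et al., 2022, Theorem 1). If $h$ has error $e$ up to sign, then $h(x)h(x')$ has error $2e(1-e)$ on independent pairs. In particular, $e\le1/4$ gives pairwise error at most $3/8$.

Suppose $R\ge3$, and use the parameters (8) and the rescaling from part (c). Run the learner, subject to its time bound, on $\lceil\ln d\rceil$ disjoint samples. Evaluate each product predictor on $\lceil\ln^2d\rceil$ fresh pairs, and declare $P$ if one has empirical error at most $7/16$. For large $d$, this uses fewer than $n$ pairs.

Under $P$ and given $u$, the instances are independent and identically distributed. Conditioning each to lie in the unit ball gives a $(\gamma,R)$-separated distribution, and changes the law of the sample by $o(1)$ in total variation. So some run succeeds with probability $1-o(1)$. Under $Q$, every predictor has error $1/2$. Hoeffding's inequality and a union bound show that the test solves $P$ versus $Q$, contradicting Theorem 3 and Assumption 3.

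If $R<3$, use the uniform distribution on $e_1,\dots,e_m$ with the random $w$ from part (c). A sample of $o(m)$ pairs leaves $m-o(m)$ labels independent and uniform. Any output then has error $1/2-o(1)$ up to sign, with probability $1-o(1)$. ∎
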